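\documentclass[aps,prl,nofootinbib,amsmath,amssymb,amsfonts,onecolumn]{revtex4}

\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\re}{\mathop{\mathrm{Re}}}
\newcommand{\im}{\mathop{\mathrm{Im}}}

\begin{document}

\title{Transmission of information by soliton eigenvalues alone:\\ The full Shannon pre-log on the Ablowitz--Ladik lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Soliton eigenvalues are conserved in an optical fiber and do not suffer from timing jitter, but they are usually counted as at most half of the degrees of freedom of a signal. We show that they can carry nearly all of them. Our model is the focusing Ablowitz--Ladik lattice, used in periodic blocks, with Gaussian amplifier noise. The receiver sees only the unordered eigenvalues of each block, computed with zero boundary conditions. For every power $P$ and length $L$, in lattice units, and every $\SNR\ge e$, we give a block length and an input whose rate per sample is at least $\ln\SNR-\ln(1+\Gamma)-C$. Here $\Gamma=P(L+\ln\SNR)\ln\SNR$ and $C$ is an absolute constant. As the noise vanishes at fixed $P$ and $L$, the ratio of this rate to the capacity with an unrestricted receiver tends to one. If $\SNR\to\infty$ and $\Gamma\to0$, the gap can be made smaller than $8.5$ bits. In contrast, at fixed block length and $P\le1$, the lattice counterpart of the white Gaussian input attains at most half of the Shannon pre-log.
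\end{abstract}

\maketitle

\section{Introduction}

In 1993 Hasegawa and Nyu proposed to write messages into quantities that an optical fiber leaves unchanged \cite{HN}. With anomalous dispersion, the field envelope obeys the non-linear Schr\"odinger equation (NLSE)
\begin{equation}
i\frac{\partial u}{\partial t}+\frac{\partial^2u}{\partial x^2}+2|u|^2u=0, \label{nlse}
\end{equation}
where $t$ is distance and $x$ is retarded time. The inverse scattering transform \cite{ZS} describes $u$ by discrete eigenvalues, their norming constants, and radiation. The eigenvalues are constants of the motion. The norming constants, which fix the positions and phases of the solitons, accumulate Gordon--Haus jitter \cite{GH}. How much of the capacity is lost by a receiver that reads only the eigenvalues?

The benchmark is $\ln(1+\SNR)$ nats per sample, which Kramer, Yousefi and Kschischang showed to be an upper bound for any receiver \cite{KYK}. Its \emph{pre-log}, the coefficient of $\ln\SNR$ at low noise, is one. Eigenvalue schemes have stayed far below this. Modulating the amplitude of an isolated soliton gives about $\frac12\ln\SNR$ per soliton \cite{MFS,Shev}, before any charge is made for the time and bandwidth that the soliton occupies \cite{Span}. Multi-soliton signal sets, designed heuristically and tested numerically, have passed $3$ bits/s/Hz \cite{YK3,HYK}. We know of no earlier proof that eigenvalues alone give a positive pre-log per sample.

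Kazakopoulos and Moustakas \cite{KM12} took a different route, using the dense gas of solitons contained in a white Gaussian input. From first-order perturbation theory and a numerical fit they estimated the information per eigenvalue, and identified it with the rate per unit bandwidth. This amounts to having one eigenvalue per sample. Their later work \cite{KM25} includes the norming constants and gives the familiar count: a soliton takes two complex parameters, so $n$ samples accommodate at most $n/2$ solitons. That count suggests that no input can push the eigenvalue pre-log above $\frac12$. We shall see that the white input is indeed limited to $\frac12$, but that another input reaches one.

We work with the Ablowitz--Ladik lattice \cite{AL}, the integrable discretization of (\ref{nlse}) on which the numerical eigenvalue scheme of \cite{KM12} is based. As in \cite{KYK}, the channel acts independently on blocks of $n\ge2$ samples with periodic boundary conditions:
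\begin{equation}
\dot q_j=i(1+|q_j|^2)(q_{j+1}+q_{j-1}),\qquad q_{j+n}=q_j,\qquad 0\le t\le L. \label{al}
\end{equation}
For a sampling interval $\tau$, the formal correspondence with (\ref{nlse}) is $q_j(t)=\tau e^{2it}u(j\tau,\tau^2t)$. There are $N_a$ amplifiers at arbitrary positions in $[0,L]$. Each adds to every sample an independent circular Gaussian variable of variance $\sigma^2$. We write $X$ for the input, $Y$ for the output and $\av{\cdot}$ for expectation. The energy of the lattice, the power constraint and the signal to noise ratio are
\begin{equation}
\En(q)=\sum_j\ln(1+|q_j|^2),\qquad \av{\En(X)}\le nP,\qquad \SNR=\frac PN,\qquad N=N_a\sigma^2. \label{power}
\end{equation}

The discrete Zakharov--Shabat problem is $\psi_{j+1}=z^{-1/2}T_j\psi_j$, where
\begin{equation}
T_j=\begin{pmatrix}1&0\\0&z\end{pmatrix}U(q_j),\qquad
U(q)=\frac1{\sqrt{1+|q|^2}}\begin{pmatrix}1&q\\-\bar q&1\end{pmatrix}. \label{zs}
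\end{equation}
As in \cite{KM12}, we impose zero boundary conditions: the block is extended by zeros and $\psi$ must decay in both directions. The eigenvalues are then the zeros in $|z|<1$ of the polynomial
\begin{equation}
a_q(z)=(T_n\cdots T_1)_{11}.
\end{equation}
They correspond to the usual eigenvalues $\xi+i\eta$, $\eta>0$, through $z=e^{2i\tau(\xi+i\eta)}$. Let $k(q)$ be their number, and let $\Lambda$ be the unordered list of eigenvalues of $Y$, both with multiplicity. We compare
\begin{equation}
R_{\rm eig}=\sup\frac{I(X;\Lambda)}n\qquad\mbox{and}\qquad R_{\rm all}=\sup\frac{I(X;Y)}n,
\end{equation}
where $I$ is mutual information and the suprema run over block lengths and inputs obeying (\ref{power}). The letter $C$ denotes absolute constants, which may change from line to line.

\medskip\noindent\textbf{Theorem 1.} \emph{Let $P>0$, $L\ge0$ and $\SNR\ge e$, and put $\Gamma=P(L+\ln\SNR)\ln\SNR$. For any number and placement of amplifiers,
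\begin{equation}
\ln\SNR-\ln(1+\Gamma)-C\ \le\ R_{\rm eig}\ \le\ R_{\rm all}\ \le\ \ln(1+\SNR)+P+N. \label{main}
\end{equation}
If $\SNR\to\infty$ and $\Gamma\to0$, then
\begin{equation}
R_{\rm eig}\ge\ln\SNR-\ln(125e)-o(1). \label{gap}
\end{equation}
Both lower bounds remain valid if every eigenvalue is read with an error of at most $N/n$.}\medskip

The constant $\ln(125e)$ is $8.41$ bits. The condition $\Gamma\to0$ requires a small accumulated non-linear phase $PL$. Without that condition, at any fixed $P$ and $L$, the loss is at most $2\ln\ln\SNR+O(1)$. The eigenvalue pre-log is therefore exactly one.

On the lattice, the part of the white Gaussian input is played by the density
\begin{equation}
\rho_P(q)=(\pi P)^{-n}e^{-(1+1/P)\En(q)}. \label{white}
\end{equation}
It has independent samples, it maximizes the entropy under (\ref{power}), and it is invariant under (\ref{al}). The law of $q_j/\sqrt P$ tends to the standard complex Gaussian as $P\to0$.

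\medskip\noindent\textbf{Theorem 2.} \emph{Fix $n$, $L$, the amplifier positions and $P\le1$, and let $\sigma\to0$. For the white input (\ref{white}),
\begin{equation}
\limsup\frac{I(X;\Lambda)}{\ln\SNR}\le\frac{n-1}2. \label{half}
\end{equation}
If $nP\ge5$, there is an input obeying (\ref{power}) for which $I(X;\Lambda)\ge(n-1)\ln\SNR-O(1)$.}\medskip

Our method is to put the message into the coefficients of $a(z)$, and to add a strong term of top degree that pulls every zero into the unit disc. The eigenvalues then determine the polynomial up to a factor. Noise is controlled through $a(z)$ itself, so no individual eigenvalue has to be followed and no perturbation expansion is used.

Several ingredients have precedents. Synthesizing a pulse from $a(z)$ is the layer-peeling method of magnetic resonance \cite{SLR}, which Wahls and Poor used to generate multi-solitons \cite{WP}. A strong reference that forces all zeros to one side is the principle of the Kramers--Kronig receiver \cite{KK}. Signaling with the zeros of a polynomial has been studied for linear channels \cite{MOCZ}. The upper bound in (\ref{main}) is the argument of \cite{KYK}, adapted to the lattice energy.

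\section{Bright Solitons on the Lattice}

We begin with some properties of the noiseless problem. From (\ref{al}),
\[
\frac d{dt}\ln(1+|q_j|^2)=2\im(\bar q_{j-1}q_j)-2\im(\bar q_jq_{j+1})=2\re\frac{\partial\dot q_j}{\partial q_j}.
\]
Summing over $j$ shows that the flow $\Phi_t$ conserves $\En$, so that it exists for all $t$, and that it preserves Lebesgue measure.

The polynomial $a_q$ has degree at most $n-1$, and
\begin{equation}
a_q(0)=e^{-\En(q)/2}. \label{trace}
\end{equation}
It does not change when zero samples are added at either end of the block. On the unit circle every $T_j$ is unitary, so $|a_q|\le1$ there. Below, $\int$ and $\|\cdot\|$ denote the average and the $L^2$ norm on that circle. The norm of a polynomial is thus the Euclidean norm of its coefficients.

We need three estimates for $a_q$. The matrix $U(q)$ is the unit quaternion obtained by normalizing the vector $(1,q)$. Normalization does not increase distances outside the unit ball, and the operator norm of a quaternion is its length. Hence $U$ is $1$-Lipschitz, and
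\begin{equation}
|a_q(z)-a_{q'}(z)|\le\sum_j|q_j-q_j'|,\qquad |z|=1. \label{lip}
\end{equation}
The second derivatives of $U$ are also bounded.

Next, let $q'$ agree with $q$ on an interval of sites and vanish outside it. Factor $M=T_n\cdots T_1$ as $M_+M_0M_-$, where $M_0$ belongs to the interval, and let $\En_\pm$ be the energies of the two outer parts. With $e_1=(1,0)^T$, unitarity and (\ref{trace}) give
\[
\int|M_-e_1-e_1|^2=2-2e^{-\En_-/2}\le\En_-,
\]
and likewise for the row $e_1^TM_+$. Since $a_{q'}=(M_0)_{11}$,
\begin{equation}
\|a_q-a_{q'}\|\le\sqrt{\En_-}+\sqrt{\En_+}\le\sqrt{2\En(q-q')}. \label{cut}
\end{equation}

Finally, direct substitution shows that for $|z|=1$ equation (\ref{al}) has the Lax form $\dot T_j=V_{j+1}T_j-T_jV_j$, with
\[
V_j=i\begin{pmatrix}\re(z+q_j\bar q_{j-1})&\bar zq_j-q_{j-1}\\ z\bar q_j-\bar q_{j-1}&-\re(z+q_j\bar q_{j-1})\end{pmatrix}.
\]
By periodicity $\dot M=V_1M-MV_1$. The diagonal of $V_1$ cancels from the $(1,1)$ entry, which leaves
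\begin{equation}
|\dot a_q(z)|\le2(|q_1|+|q_n|),\qquad|z|=1. \label{flux}
\end{equation}
So $a_q$ changes only when the field reaches the ends of the block.

We can now construct the input. For $d\ge1$, let the message be a polynomial $c$ drawn uniformly from
\[
\mathcal B=\Big\{c(z)=c_1z+\dots+c_dz^d:\ \max_{|z|=1}|c(z)|\le\tfrac25\Big\}\subset\mathbb C^d,
\]
and set
\begin{equation}
f(z)=\frac1{12}+c(z)+\frac{z^d}2. \label{code}
\end{equation}
On the circle $|f-z^d/2|\le29/60$. Therefore
\begin{equation}
\tfrac1{60}\le|f(z)|\le\tfrac{59}{60},\qquad|z|=1, \label{annulus}
\end{equation}
and by Rouch\'e's theorem all $d$ zeros of $f$ lie in the unit disc.

There is a pulse of $d+1$ samples with $a_q=f$. To see this, use the Fej\'er--Riesz theorem to find a polynomial $b$ of degree at most $d$ with $|f|^2+|b|^2=1$ on the circle. We take the one with $b(0)>0$ and no zeros in the disc, which depends continuously on $c$. Put
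\[
q_{d+1}=-\overline{b(0)}/f(0),\qquad (f_1,b_1)^T=U(q_{d+1})^{-1}(f,b)^T.
\]
Then $f_1(0)>0$ and $b_1(0)=0$. The coefficient of $z^d$ in the identity $|f_1|^2+|b_1|^2=1$ shows that $f_1$ has degree at most $d-1$. We may thus repeat the step with the pair $(f_1,b_1/z)$, whose degree is one lower. At degree zero the last rotation leaves $e_1$, and the resulting samples give $a_q=f$. By (\ref{trace}), each of these pulses has energy
\begin{equation}
\En=\ln144<5, \label{five}
\end{equation}
whatever the value of $d$.

We have obtained $d$ eigenvalues from $d+1$ samples. The top coefficient of $a_q$ is $-q_{d+1}\bar q_1a_q(0)$, so the end samples satisfy $|q_1q_{d+1}|>1$. They act as the mirrors of a cavity whose modes are the eigenvalues. The count of two complex parameters per soliton does not apply, because the norming constants of a time-limited pulse are not free: $a$ determines $b$ up to a phase and finitely many choices.

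The entropy of the message is the logarithm of the volume of $\mathcal B$. We bound it with two classical results.
\begin{itemize}
\item M.~Riesz's lemma \cite{BE}: if a real trigonometric polynomial $p$ of degree $m\ge1$ has $p(\theta_0)=\max|p|$, then $p(\theta_0+s)\ge p(\theta_0)\cos ms$ for $|s|\le\pi/2m$.
\item Vaaler's theorem \cite{Vaaler}: every section of a product of centered Euclidean balls of unit volume by a linear subspace has volume at least one.
\end{itemize}
Apply the lemma to $\re[e^{i\gamma-i(d+1)\theta}c(e^{2i\theta})]$, which has degree at most $d-1$, with a suitable phase $\gamma$. It shows that $\max|c|$ is at most $\sqrt2$ times the maximum of $|c|$ over the $2d$-th roots of unity. So $\mathcal B$ contains every $c$ whose $2d$ values at these roots lie in the centered disc of area $2\pi/25$. The map from coefficients to values is $\sqrt{2d}$ times an isometry of $\mathbb C^d$ into $\mathbb C^{2d}$. Vaaler's theorem now gives $\mathrm{vol}\,\mathcal B\ge(2\pi/25)^d(2d)^{-d}$, so the differential entropy satisfies
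\begin{equation}
h(c)\ge d\ln\frac{\pi}{25d}. \label{hin}
\end{equation}

Noise may push some zeros out of the disc, but a small error in mean square cannot push out many. Let $n>d$, and let $g\ne0$ be any polynomial of degree less than $n$, with $k$ zeros in the open disc. We claim that
\begin{equation}
n-k\le2(n-d)+Cn\|g-f\|. \label{count}
\end{equation}
If $z_j$ are the zeros of $g$, then almost everywhere on the circle
\[
2\re\frac{zg'}g=\deg g+\sum_j\frac{1-|z_j|^2}{|z-z_j|^2}.
\]
A zero inside the disc contributes a Poisson kernel, which is positive and has average one. The other zeros contribute nothing positive. Consequently, for every measurable subset $A$ of the circle,
\[
k\ge\int_A\Big(2\re\frac{zg'}g-n\Big).
\]
Write $\Delta=g-f$ and take $A=\{|\Delta|\le1/120\}$. Its complement has measure at most $120\|\Delta\|$. Bernstein's inequality and (\ref{annulus}) give $|f'|\le n$, so $|f'/f|\le60n$ on the whole circle, while on $A$
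\[
\Big|\frac{g'}g-\frac{f'}f\Big|=\frac{|\Delta'f-\Delta f'|}{|fg|}\le C(|\Delta'|+n|\Delta|).
\]
Since $\|\Delta'\|\le n\|\Delta\|$, replacing $g$ by $f$ and then $A$ by the whole circle changes the integral by at most $Cn\|\Delta\|$. The new integral is $2d-n$ by the argument principle. This proves (\ref{count}).

\section{Solitons of the White Input}

The white input has far fewer eigenvalues. We show that for $P\le1$ and $q$ distributed according to (\ref{white}),
\begin{equation}
\av{k(q)}\le\frac{n-1}2. \label{meank}
\end{equation}
First, $a_q$ has no zero on the circle for almost every $q$. Such a zero would annihilate the resultant of $a_q/a_q(0)$ and its conjugate reciprocal, both taken with degree $n-1$. That resultant is a polynomial in $q$ and $\bar q$, and it is nonzero on the pulses (\ref{code}) with $d=n-1$. Hence $k=\int za_q'/a_q$ almost surely.

Fix $z$ on the circle. For $1\le j<n$ define the independent unit vectors $\phi_j=T_j\cdots T_1e_1$ and $\chi_j^T=e_1^TT_n\cdots T_{j+1}$. Then
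\begin{equation}
a_q=\chi_{j1}\phi_{j1}+\chi_{j2}\phi_{j2},\qquad za_q'=\sum_{j=1}^{n-1}\chi_{j2}\phi_{j2}. \label{deriv}
\end{equation}
Put $s_j=|\phi_{j1}|^2-|\phi_{j2}|^2$ and $s_j'=|\chi_{j1}|^2-|\chi_{j2}|^2$.

Unitary $2\times2$ matrices act as rotations of the unit sphere. Inserting independent uniform rotations about the polar axis between the $T_j$ does not alter the law of $s_j$, since they can be absorbed into the phases of the samples. It follows that $s_j$ is distributed as the height of an isotropic random walk after $j$ steps from the north pole. The same holds for $s_j'$ with $n-j$ steps, and for $2|a_q|^2-1$ with $n$ steps. The cosine of one step is $(1-|q_j|^2)/(1+|q_j|^2)$. By (\ref{white}), the transition density relative to the uniform measure is therefore
\[
K(x,y)=\frac1P\Big(\frac{1+x\cdot y}2\Big)^{1/P-1}.
\]
For $P\le1$ it is bounded and nondecreasing in $x\cdot y$.

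Boundedness gives $\av{1/|a_q(z)|}<\infty$ uniformly in $z$, so we may average $za_q'/a_q$ term by term. A common phase rotation of $q_1,\dots,q_j$ preserves their law and rotates $\phi_{j2}$ while fixing $\phi_{j1}$. Averaged over this phase, $\chi_{j2}\phi_{j2}/a_q$ becomes the indicator of $|\chi_{j2}\phi_{j2}|>|\chi_{j1}\phi_{j1}|$. This is the event $s_j+s_j'<0$, and so
\begin{equation}
\av{k}=\sum_{j=1}^{n-1}\Pr(s_j+s_j'<0). \label{kformula}
\end{equation}

Let $x^*$ be the reflection of $x$ in the equator. After one step the density $\mu$ of the walk satisfies $\mu(x)\ge\mu(x^*)$ on the northern hemisphere. This property persists, because for northern $x$
\[
(K\mu)(x)-(K\mu)(x^*)=\int_{\rm north}[K(x,y)-K(x,y^*)]\,[\mu(y)-\mu(y^*)]\,dy\ge0.
\]
Given $|s_j|$ and $|s_j'|$, each of the two heights is thus negative with probability at most $\frac12$. Their sum has the sign of the one with larger modulus. Every term of (\ref{kformula}) is at most $\frac12$, which proves (\ref{meank}).

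\section{Amplifier Noise}

We now bound the change of $a(z)$ over the whole link. Let $v\ge1$ be a Lipschitz constant for the right side of (\ref{al}), in the maximum norm of its three arguments, on the set where $|q_j|^2\le e^7$ for all $j$. It is an absolute constant. Define
\begin{equation}
S=\frac1{nN},\qquad G=\lceil evL+\ln S\rceil. \label{guard}
\end{equation}
Suppose that $S\ge e$ and $n>6G$, that $\En(X)\le5$, and that $X$ vanishes on the first $3G$ and the last $3G$ sites. We shall prove that
\begin{equation}
\av{\|a_Y-a_X\|^2}^{1/2}\le\frac1{\sqrt S}\Big(1+\frac C{\sqrt S}+C\sqrt{\frac Gn}\Big). \label{noise}
\end{equation}
The leading term is the root mean square norm of the injected noise. Neither the length nor the non-linearity amplifies it.

Condition on $X$, and let $r(j)=\min(j,n+1-j)$. We compare four solutions driven by the same noise variables. The first is the true field $q$. The second, $\tilde q$, is obtained by switching off the noise where $r\le G$. The other two, $q^0$ and $\tilde q^0$, are obtained from $q$ and $\tilde q$ by also switching off the input and the noise where $r>3G$. We regard the noise as applied one site at a time, in at most $nN_a$ kicks.

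The function $\ln(1+|q_j|^2)$ is $1$-Lipschitz and its Laplacian lies between $0$ and $4$. A kick therefore changes the energy by a conditional mean between $0$ and $\sigma^2$, plus a martingale difference whose $L^4$ norm is at most $C\sigma$. In particular,
\begin{equation}
\av{\En(q^0(L))}\le6GN,\qquad\av{\En(\tilde q^0(L))}\le6GN. \label{edge}
\end{equation}
For each of the four solutions the conditional means add up to at most $nN\le1$. By Burkholder's inequality the martingale has fourth moment at most $C(nN)^2$. Let $\Omega$ be the event that all four energies stay at most $7$ throughout the link. Doob's inequality gives
\begin{equation}
\Pr(\Omega^c)\le C/S^2. \label{bad}
\end{equation}

On $\Omega$ disturbances travel at bounded speed. Consider two of our solutions, or one of them and the zero solution. Suppose that their inputs and kicks agree at all sites whose distance from $j$ around the ring is less than $s$. Let $m_l(t)$ be their largest difference within distance $l$ of $j$. Then $m_l(t)\le v\int_0^tm_{l+1}(t')\,dt'$ for $l<s$, and $m_s\le C$. Iterating,
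\begin{equation}
m_0(t)\le C\frac{(vt)^s}{s!}\le Ce^{evt-s}. \label{speed}
\end{equation}
We use this with $s=r(j)-G$ for the pair $q,\tilde q$, with $s=3G+1-r(j)$ for the pairs $q,q^0$ and $\tilde q,\tilde q^0$, and with $s=G$ for the pair $\tilde q,0$ at the sites $1$ and $n$. Since $e^{evL-G}\le1/S$, on $\Omega$ we obtain
\begin{eqnarray}
\sum_{r(j)>2G}|q_j-\tilde q_j|+\sum_{r(j)\le2G}\big(|q_j-q^0_j|+|\tilde q_j-\tilde q^0_j|\big)&\le&\frac CS\quad\mbox{at }t=L, \label{close}\\
\int_0^L(|\tilde q_1|+|\tilde q_n|)\,dt&\le&\frac CS. \label{quiet}
\end{eqnarray}

To compare $a_Y$ with $a_{\tilde q(L)}$, cut both fields down to the interval $r>2G$ by (\ref{cut}), and compare the truncated fields by (\ref{lip}). The energies removed are bounded by (\ref{close}) and the inequality $\ln(1+|x+y|^2)\le2\ln(1+|x|^2)+2|y|^2$. On $\Omega$ this gives
\begin{equation}
\|a_Y-a_{\tilde q(L)}\|\le2\sqrt{\En(q^0(L))}+2\sqrt{\En(\tilde q^0(L))}+\frac CS. \label{compare}
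\end{equation}

It remains to follow $a_{\tilde q}$, which starts at $a_X$. Its total change between amplifiers is at most $C/S$ on $\Omega$, by (\ref{flux}) and (\ref{quiet}). Let $J(z)$ be the sum of its jumps, for $|z|=1$. A kick $w$ at site $j$ causes the jump
\[
\chi^T\,[U(\tilde q_j+w)-U(\tilde q_j)]\,\phi,
\]
where $\chi$ and $\phi$ are unit vectors determined by the past. The modulus of the jump is at most $|w|$. Its conditional mean has modulus at most $C\sigma^2$, by Taylor's formula and $\av w=0$. Martingale differences are orthogonal, so
\begin{equation}
\av{|J(z)|^2}^{1/2}\le\sqrt{nN}+CnN=\frac1{\sqrt S}+\frac CS. \label{jumps}
\end{equation}
On $\Omega$, the norm $\|a_Y-a_X\|$ is at most $\|J\|+C/S$ plus the right side of (\ref{compare}). Off $\Omega$ it is at most $2$. Taking root mean squares and using (\ref{edge}), (\ref{bad}), (\ref{jumps}) and $GN=G/(nS)$ proves (\ref{noise}).

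\section{Eigenvalue Channel Capacity}

We start with the upper bound in (\ref{main}). The flow preserves volume, and hence entropy. Applying the entropy power inequality \cite{CT} at each amplifier gives $h(Y|X)\ge n\ln(\pi eN)$. Each kick raises the mean energy by at most $\sigma^2$, so $\av{\En(Y)}\le n(P+N)$. Therefore
\[
h(Y)\le-\av{\ln\rho_{P+N}(Y)}\le n\ln[\pi e(P+N)]+n(P+N).
\]
Subtraction gives the bound on $R_{\rm all}$. The inequality $R_{\rm eig}\le R_{\rm all}$ holds because $\Lambda$ is a function of $Y$.

For the lower bounds we prove a statement about each block length. Whenever $S=1/(nN)\ge e$, there is an input with $\En(X)\le5$ such that
\begin{equation}
\frac{I(X;\Lambda)}n\ge\ln\frac S{25e}-C\big(\sqrt\epsilon+\epsilon\ln S\big),\qquad
\epsilon=\frac{L+\ln S}n+\frac1{\sqrt S}. \label{block}
\end{equation}
We may assume that $\epsilon$ is below a small absolute constant, since otherwise the right side is negative for large $C$. Take $G$ from (\ref{guard}) and $d=n-6G-1$. Then $n-d\le Cn\epsilon$ and $d\ge1$. Send the pulse (\ref{code}) with $3G$ zeros on each side. Thus $a_X=f$, and $X$ and $c$ determine each other.

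The eigenvalues are linear constraints on the received polynomial. If there are $k$ of them, the polynomials of degree less than $n$ that vanish on $\Lambda$, with multiplicity, form a space of dimension $n-k$ that contains $a_Y$. Project this space onto the coefficients of $z,\dots,z^d$. The image is a subspace $F\subset\mathbb C^d$ known to the receiver, of dimension $m\le n-k$. The projection of $f$ is $\hat c=c+z^d/2$. It has norm at most one and lies within distance $\|a_Y-f\|$ of $F$.

Reading errors change little. If $g(\zeta)=0$, $|\zeta|<1$ and $\deg g<n$, then $g/(z-\zeta)=\sum_{l=1}^{n-1}\zeta^{l-1}B^lg$, where $Bg=(g-g(0))/z$. Hence $\|g/(z-\zeta)\|\le n\|g\|$, and moving the zero $\zeta$ by at most $N/n$ changes $g$ by at most $N\|g\|$. Moving all the eigenvalues changes $a_Y$ by at most $(1+N)^n-1\le2/S$. From now on $\Lambda$ and $F$ may therefore refer to the eigenvalues as read. In either case (\ref{noise}) and (\ref{count}) give
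\begin{equation}
\av{\mathrm{dist}(\hat c,F)^2}\le\delta^2,\qquad\av m\le Cn\epsilon,\qquad\mbox{where}\quad
\delta=\frac{1+C\sqrt\epsilon}{\sqrt S}<1. \label{decode}
\end{equation}

A conditional entropy is at most the mean of $-\ln$ of any conditional test density. Given $\Lambda$, we test $\hat c$ with the centered complex Gaussian that has variance $1/(d\delta)$ per coordinate along $F$ and $\delta^2/d$ per coordinate orthogonal to $F$. The result is
\[
h(c|\Lambda)\le d\ln\frac{\pi e\delta^2}d+3\av m\ln\frac1\delta+d\delta.
\]
Together with (\ref{hin}) this yields
\begin{equation}
I(X;\Lambda)\ge d\ln\frac1{25e\delta^2}-3\av m\ln\frac1\delta-d\delta.
\end{equation}
Now $\ln S-C\sqrt\epsilon\le\ln(1/\delta^2)\le\ln S$ and $\delta\le C\epsilon$. With the bounds on $n-d$ and $\av m$, we arrive at (\ref{block}).

The power constraint holds as soon as $n\ge5/P$. To obtain (\ref{main}), choose
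\[
n=\Big\lceil\frac5P+(L+\ln\SNR)\ln\SNR\Big\rceil,\qquad\mbox{so that}\qquad
\frac{\SNR}{5+2\Gamma}\le S\le\SNR.
\]
If $S<e$, the lower bound in (\ref{main}) is negative for large $C$. If $S\ge e$, then $\epsilon\le\epsilon\ln S\le2$, and (\ref{block}) gives the rate $\ln S-C$, as required. To obtain (\ref{gap}), choose $n=\lceil5/P\rceil$. Since $P\le\Gamma\to0$, we have $S\sim\SNR/5$, and $\epsilon\ln S\le\Gamma/5+S^{-1/2}\ln S\to0$. This completes the proof of Theorem~1.

We turn to Theorem~2, where constants may depend on everything except $\sigma$. For its second assertion, take $d=n-1$ and transmit the image of the pulse (\ref{code}) under $\Phi_{-L}$. This input has energy below $5$. As in (\ref{bad}), the energy stays at most $7$ except with probability $O(\sigma^4)$, and the flow is Lipschitz on that set. With (\ref{lip}), it follows that $\beta=\max_{|z|=1}|a_Y-f|$ satisfies $\av{\beta^2}=O(\sigma^2)$. When $\beta<1/60$, all $n-1$ zeros of $a_Y$ are eigenvalues by Rouch\'e's theorem, and
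\[
\frac1{12}\prod_{\zeta\in\Lambda}\Big(1-\frac z\zeta\Big)=\frac{a_Y(z)}{12\,a_Y(0)}=f(z)+O(\beta).
\]
The remaining event has probability $O(\sigma^2)$. The receiver reads $c$ off this polynomial and projects it onto the convex set $\mathcal B$. The mean square error is $O(\sigma^2)$, so $h(c|\Lambda)\le(n-1)\ln\sigma^2+O(1)$, which gives the assertion.

To prove (\ref{half}), we show that an eigenvalue of the white input contributes at most $\ln\SNR$ to leading order, even when it is read exactly. Let the last amplifier be at $t_*$. Let $Y'$ and $Y''$ be the fields just before and just after it, so that $Y=\Phi_{L-t_*}(Y'')$. As $\sigma\to0$, the law of $Y''$ converges weakly to $\rho_P$, because $\rho_P$ is invariant under the flow.

Outside a closed null set of values $y$ of $Y''$, the output polynomial has no zero on the circle. There the number $k$ of eigenvalues is locally constant. The $k$ elementary symmetric functions of the eigenvalues are real analytic in $y$, as contour integration shows. After removing another null set, they define a map of locally constant real rank $\nu\le2k$. By the rank theorem, almost every $y$ then has a neighborhood with smooth bi-Lipschitz coordinates in which $\Lambda$ depends only on the first $\nu$ coordinates.

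Given $\alpha>0$, Vitali's covering theorem provides finitely many disjoint balls $D_1,D_2,\dots$, each inside such a neighborhood, whose total $\rho_P$-measure exceeds $1-\alpha$. Let $g_i:D_i\to\mathbb R^{\nu_i}$ be the bounded map given by the first $\nu_i$ coordinates. Let $D_0$ be the rest of the space, with $g_0(y)=y$ and $\nu_0=2n$. Then $\Lambda$ is a function of
\[
Z=(i,g_i(Y'')),\qquad\mbox{where }Y''\in D_i.
\]
Given $Y'$, the density of $Z$ on its $i$-th component is $O(\sigma^{-\nu_i})$, uniformly in $Y'$. Indeed, the part of a level set of $g_i$ within distance $s$ of $Y'$ has volume $O(s^{2n-\nu_i})$, and we integrate a Gaussian density of width $\sigma$ over that level set.

The information $I(Y';Z)$ is at most the mean logarithm of the ratio of this conditional density to any fixed reference density. Take a reference that is uniform in $i$, uniform on $g_i(D_i)$ for $i\ge1$, and equal to $\rho_1$ for $i=0$. Since $\av{\En(Y'')}$ is bounded,
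\[
I(X;\Lambda)\le I(Y';Z)\le\sum_i\Pr(Y''\in D_i)\,\nu_i\ln\frac1\sigma+O(1).
\]
Divide by $\ln\SNR=2\ln(1/\sigma)+O(1)$ and let $\sigma\to0$. By the invariance of $\rho_P$, the upper limit is at most $\av k+n\alpha$, with the average taken under (\ref{white}). Letting $\alpha\to0$ and using (\ref{meank}) proves (\ref{half}).

In lattice units, the estimate of \cite{KM12} reads $\ln(1/N)+\mathrm{const}$, independently of the power. At small $P$ this exceeds the upper bound in (\ref{main}), and Theorem~2 shows that at fixed block length the white input gives at most half of its slope. Equation (\ref{block}) is a rigorous statement of the same kind. Its leading term $\ln(1/nN)$ is also independent of the power, once $nP\ge5$, but it needs a different input and it contains the block length.

These results concern the lattice and the block model. Our pulses have samples of order one at their ends, so they do not approximate smooth solutions of (\ref{nlse}), and we have not proved a continuum version. The constant $C$ in (\ref{main}) is large, and we draw no numerical conclusion for existing links. We also do not know whether the term $\ln(1+\Gamma)$ is necessary. It arises because the block must be long compared with its guard interval, while the energy of our pulses stays bounded. Removing it within this construction would require a large family of pulses that have nearly one eigenvalue per sample and an energy proportional to their length.

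\end{document}
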